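# How deep can the Gaussian sea be? Optimal storage of Boolean patterns in mixed neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ Ising neurons holds $\alpha N$ Gaussian patterns in its Hebbian couplings and must also store $k=\lfloor\gamma N\rfloor$ random Boolean patterns. If these are added by Hebb's rule, retrieval is predicted to stop at $\alpha+\gamma\approx0.138$. We determine what can be achieved by an arbitrary symmetric change of the couplings, without self-interactions, which may depend on all the patterns. Storage means that every Boolean pattern is a strict local minimum of the energy.

For $\alpha>0$ and $0<\gamma<\gamma_c\approx1.632$, we prove that the least squared Frobenius norm of such a change is $(\alpha/\alpha_c(\gamma)+o(1))k$. The function $\alpha_c$ is given by a scalar equation and lies between $1.277$ and $1.632$. Since Hebb's rule spends $(1+o(1))k$, the line $\alpha=\alpha_c(\gamma)$ is the exact limit for rules of that size. The construction also shows that symmetric networks store random patterns without errors at every load below $\gamma_c$. Basins of attraction and positive temperature are not addressed.

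## I. INTRODUCTION

A Restricted Boltzmann Machine (RBM) with Gaussian hidden units is a Hopfield network whose patterns are its weight vectors [3]. Trained weights are real, whereas the memories to be recalled are usually binary. This led Agliari, Barra, Longo and Tantari [1] to study Boolean patterns immersed in a *sea* of $\alpha N$ Gaussian ones. Assuming replica symmetry, they found that a logarithmic number of Boolean patterns is retrieved in the region of Amit, Gutfreund and Sompolinsky [2], which extends to $\alpha\approx0.138$. For $\gamma N$ Boolean patterns they conjectured the same picture with $\alpha+\gamma$ in place of $\alpha$.

The Hebbian thermodynamics has since been put on a rigorous footing [4–6]. In particular, Ali et al. [6] compute the free energy of the Boolean model by reducing it to a Gaussian sea with finitely many Boolean fields.

The Boltzmann machine point of view raises a further question. The sea may be frozen, but the weights that encode the Boolean patterns can be trained. How deep a sea can they withstand? Their size must be limited for the question to make sense, and we give them the synaptic budget that Hebb's rule uses.

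If couplings may be asymmetric, the problem splits into $N$ perceptrons, whose capacity is $\gamma=2$ [7–9]. An energy function requires symmetric couplings, and then the perceptrons share their weights. Gardner, Gutfreund and Yekutieli [10] treated this constraint with replicas in strongly diluted networks. For fully connected networks, the rigorous constructions known to us reach one pattern per neuron, the limit of the projection rule [11–13].

Here we solve the fully connected symmetric problem in a Gaussian sea. For $0<\gamma<\gamma_c\approx1.632$ we find a threshold $\alpha_c(\gamma)\in(1.277,1.632)$ with two properties, each holding with probability tending to one.

- If $\alpha>\alpha_c(\gamma)$, every symmetric rule within Hebb's budget leaves a positive fraction of the Boolean bits unstable.
- If $\alpha<\alpha_c(\gamma)$, some such rule makes every bit stable.

Our notion of storage is Gardner's: it is error-free and concerns single flips at zero temperature. It differs from the retrieval of [1, 2], which concerns free-energy wells and tolerates errors.

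The proof borrows three ideas. Expansions in graph polynomials come from random graph theory and the analysis of iterative algorithms [14–16]. Subtracting the linear part of a nonlinearity, and solving a recursion for Gaussian fields, come from message passing [17–19]. Correcting errors with shrinking batches of fresh variables is due to Kim and Roche [20]. The difficulty here is that order $N^2$ constraints on order $N^2$ unknowns are generated by only order $N^2$ random bits.

### A. Hebbian couplings and trained hidden units

We write $\circ$ for the entrywise product, $|\cdot|$ for the Euclidean norm, $|\cdot|_m$ for the $\ell^m$ norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Inequalities and the parts $(\cdot)_\pm\ge0$ act entrywise, as do absolute values inside $(\cdot)_+$. The symmetric $N\times N$ matrices with zero diagonal form the space $\mathcal S_N$, and $\operatorname{off}$ sets a diagonal to zero. "W.h.p." means with probability tending to one.

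**Definition 1.** Let $\alpha,\gamma>0$, $p=\lfloor\alpha N\rfloor$ and $k=\lfloor\gamma N\rfloor$. The Boolean patterns are the columns of an $N\times k$ matrix $B$ of uniform signs. The Gaussian patterns are the columns of an $N\times p$ standard Gaussian matrix $G$. All entries are independent. For $J\in\mathcal S_N$, the Hamiltonian is
$$H_J(\sigma)=-\sum_{i<j}(K_{ij}+J_{ij})\sigma_i\sigma_j,\qquad K=\frac1N\operatorname{off}(GG^T).$$

The network of [1] has $J=\operatorname{off}(BB^T)/N$, for which $\|J\|_F^2/k\to1$ in probability. We therefore call $\|J\|_F^2\le k$ *Hebb's budget*.

**Proposition 1.** Up to a constant, $H_J$ is the marginal energy of an RBM with Gaussian hidden units, whose weight vectors are the columns of $G$ and at most $N$ further real vectors.

*Proof.* Write $J+\|J\|I=WW^T/N$. Diagonal terms do not depend on $\sigma$, and Gaussian integration linearizes the square of each column of $G$ and $W$. ∎

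## II. TRAINED MIXED NETWORKS

**Definition 2.** The *stabilities* are the entries of $B\circ((K+J)B)$. We say that $J$ *stores* the Boolean patterns if all stabilities are positive, that is, if every single flip of every pattern raises $H_J$. The *storage cost* is
$$\mathcal C_N=\inf\{\|J\|_F^2/k:\ J\in\mathcal S_N\text{ stores the Boolean patterns}\}.$$

On $N\times k$ arrays and on $\mathcal S_N$ we use the scalar products
$$\langle\lambda,\lambda'\rangle_N=\frac1{Nk}\sum_{i,\nu}\lambda_{i\nu}\lambda'_{i\nu},\qquad \langle Y,Y'\rangle_N=\frac1{Nk}\sum_{i<j}Y_{ij}Y'_{ij}.$$

**Definition 3.** The stability operator and its adjoint are
$$\mathcal LY=\frac{B\circ(YB)}{\sqrt N},\qquad \mathcal L^*\lambda=\frac{\operatorname{off}\big((B\circ\lambda)B^T+B(B\circ\lambda)^T\big)}{\sqrt N}.$$

Since $\|\mathcal L\|^2\le2\|B\|^2/N$, these operators are bounded by a constant w.h.p. Setting $K=\sqrt p\,Y_0/N$ and $J=\sqrt p\,Y/N$ gives
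$$\mathcal C_N=\frac{2p}N\inf\{\|Y\|_N^2:\ \mathcal L(Y_0+Y)>0\}.\tag{1}$$

We next introduce the order parameters. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let
$$\rho(dx)=(1-\gamma)_+\delta_0+\frac{\sqrt{(4\gamma-(x-1-\gamma)^2)_+}}{2\pi x}\,dx$$
be the Marchenko–Pastur law. Then $\tilde\rho(dx)=x\rho(dx)/\gamma$ is a semicircle law.

**Definition 4.** Let $x,x'$ be independent with law $\rho$. Let $\omega$ and $\omega_0$ be the probability measures on $[0,\infty)$ that agree on $(0,\infty)$ with $\frac1{2\gamma}\mathrm{Law}(x+x')$ and $\frac1\gamma\mathrm{Law}(2x)$, respectively. For $z>0$ put
$$q=\int\frac{a\,\omega(da)}{a+z}=\frac1{2\gamma}\mathbb E\frac{x+x'}{x+x'+z},\qquad q_0=\int\frac{a\,\omega_0(da)}{a+z}=\frac1\gamma\mathbb E\frac{2x}{2x+z},$$
and define $t$ by $\Phi(t)=1-q$. The *self-consistency equation* is
$$F(z):=(q_0-q)\varphi(t)-q(1-q)t=0.\tag{2}$$

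Two constants will appear:
$$\gamma_c=\frac1{2(1-\Phi(t_c))}\approx1.6318,\qquad t_c\Phi(t_c)=\varphi(t_c),$$
$$\alpha_0=\frac1{2(1-\Phi(t_0))}\approx1.2779,\qquad t_0(2-\Phi(t_0))=\varphi(t_0).$$
In both equations, the left side minus the right side is negative for $t\le0$ and increasing for $t\ge0$. The roots are $t_c\approx0.506$ and $t_0\approx0.276$.

**Proposition 2.** Let $0<\gamma<\gamma_c$. Then $F$ is positive for small $z$ and negative for large $z$. At every zero of $F$,
$$\max(\alpha_0,\gamma)\le\frac1{2q}\le\gamma_c.$$

*Proof.* We first show that
$$\frac{2q}{1+q}\le q_0\le2q.\tag{3}$$
The upper bound follows from concavity of $a/(a+z)$. For the lower bound put $w=z/2$. Then
$$q=\iint\frac{\rho(dx)\tilde\rho(dx')}{(x+w)+(x'+w)},\qquad \int\frac{\tilde\rho(dx)}{x+w}=q_0,\qquad \int\frac{\rho(dx)}{x+w}=\frac{q_0}{1-q_0}.$$
The last identity is the Marchenko–Pastur equation. Jensen's inequality for the concave function $(a,b)\mapsto(1/a+1/b)^{-1}$ gives $q\le q_0/(2-q_0)$, as required.

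As $z\to\infty$ we have $t\to\infty$, so $F<0$ by (3). Now let $z\to0$. If $\gamma\le1$, then $(q,q_0)\to(1-\gamma/2,1)$ and the limit of $t$ is nonpositive. If $\gamma>1$, then $(q,q_0)\to(1/(2\gamma),1/\gamma)$ and $F\to q(\varphi(t)-t\Phi(t))$ with $t<t_c$. In both cases the limit of $F$ is positive.

At a zero, (3) gives $t(1-q)\le\varphi(t)\le t(1+q)$, hence $t_0\le t\le t_c$. Finally, $q\le1/(2\gamma)$ by definition. ∎

## III. A SINGLE-SITE PROBLEM FOR THE STORAGE COST

The strategy is as follows. We search for couplings and Lagrange multipliers among polynomials in the patterns. As $N\to\infty$, the multipliers become random variables on a Gaussian space, and the $Nk$ constraints become one almost sure inequality. We solve this limiting problem. Its multiplier gives the lower bound on $\mathcal C_N$. Its coupling gives the upper bound, once the remaining errors are removed.

**Definition 5.** A *diagram* $\Gamma$ is a finite connected simple graph with vertices of three types: neuron, Boolean and Gaussian. Each edge joins a neuron to a vertex of another type. There are two ordered roots, and the other vertices are *free*. The first root is a neuron. The second is Boolean in a *field diagram* and a neuron in a *coupling diagram*.

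Let $n_v$ be $N$, $k$ or $p$ according to the type of $v$, and set
$$Z_\Gamma(i,\ell)=\prod_{v\text{ free}}n_v^{-1/2}\ \sum_{\text{labellings}}\ \prod_{\text{edges}}(\text{corresponding entry of }B\text{ or }G).$$
The labellings are injective within each type and give the roots the labels $i,\ell$. A diagram is *prime* if its roots are not adjacent and its free vertices induce a nonempty connected graph. Isomorphisms preserve types and roots, and isomorphic diagrams are identified.

**Definition 6.** *Admissible* diagrams are defined recursively from three kinds of *seed*:

- the single neuron–Boolean *edge*;
- the neuron–Gaussian–neuron *wedge*;
- a *core*, obtained by gluing $m\ge2$ admissible prime field diagrams along their roots, and adding the edge between the roots if $m$ is even.

To each root of a seed, attach a possibly empty *tail*, meaning a path of alternating neuron and Boolean vertices. Take the two ends as roots, in any order allowed by Definition 5. The resulting diagrams are admissible and form the *family* of the seed.

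Every admissible diagram is prime, except the edge and the bare cores. Distinct seeds have disjoint families. Indeed, the first two families consist of paths without and with a Gaussian vertex, and a core is recovered by repeatedly deleting leaves. Members of one family have the same number of automorphisms. The edge has $Z_\Gamma=B$ and the wedge has $Z_\Gamma=Y_0$.

Let $\Gamma^+$ be obtained by lengthening the tail at the second root by one step. If the second root is a leaf whose neighbour is free and not Gaussian, let $\Gamma^-$ be obtained by deleting it and making that neighbour the root. Otherwise put $Z_{\Gamma^-}=0$.

We write $\simeq$ when every entry of the difference has $L^2$ norm $O(N^{-1/4})$. Hypercontractivity states that $\|P\|_{L^m}\le(m-1)^{d/2}\|P\|_{L^2}$ for $m\ge2$ and polynomials $P$ of degree $d$ in independent signs and Gaussians. Thus, in the relations below, all entries of the difference are uniformly $o(1)$ with probability $1-O(N^{-10})$. We call such a probability *overwhelming*.

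**Proposition 3.** Suppose that $k=\gamma N+O(1)$ and that $p$ is of order $N$. Let $g_\Gamma$, for $\Gamma$ prime, be independent centred Gaussians of variance $|\mathrm{Aut}\,\Gamma|$.

(a) Let $P$ be a fixed polynomial, evaluated entrywise either on the arrays $B\circ Z_\Gamma$ of prime field diagrams or on the arrays $Z_\Gamma$ of prime coupling diagrams. With overwhelming probability, all its row averages are $\mathbb EP(g)+o(1)$.

(b) If $\Gamma$ is the core made of $\Gamma_1,\dots,\Gamma_m$, then $B\circ Z_\Gamma$ is $\simeq$ the Wick polynomial $:\!g_{\Gamma_1}\cdots g_{\Gamma_m}\!:$ evaluated on the arrays $B\circ Z_{\Gamma_a}$.

(c) For admissible coupling and field diagrams, respectively,
$$\frac{Z_\Gamma B}{\sqrt N}\simeq Z_{\Gamma^+}+\gamma^{-1/2}Z_{\Gamma^-},\qquad \frac{\operatorname{off}(Z_\Gamma B^T)}{\sqrt N}\simeq\gamma^{1/2}Z_{\Gamma^+}+\gamma Z_{\Gamma^-}.\tag{4}$$

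The proof is in Appendix A.

Let $\mathcal H$ be the $L^2$ space of the variables $g_\Gamma$ indexed by admissible prime field diagrams. The admissible field diagrams index its orthogonal Wick basis. The edge gives the constant $1$. The primes span the first chaos, whose elements we call *Gaussian*. The cores span the *higher chaos*, of order at least two.

For a polynomial $\lambda\in\mathcal H$, let $\lambda^N$ be the array obtained by replacing each basis element by its $B\circ Z_\Gamma$. The rules (4) define a symmetric combination $Y_\lambda$ of prime coupling diagrams, a polynomial $A\lambda$, and a Gaussian $y$, such that
$$\mathcal L^*\lambda^N\simeq Y_\lambda,\qquad \mathcal LY_\lambda\simeq(A\lambda)^N,\qquad \mathcal LY_0\simeq y^N.\tag{5}$$
By Proposition 3, $\langle\mathcal L^*\lambda^N,\mathcal L^*\lambda'^N\rangle_N\to\langle\lambda,A\lambda'\rangle$ in probability. Hence $A$ extends to a bounded nonnegative self-adjoint operator on $\mathcal H$.

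**Proposition 4.** Let $f$ be a bounded Borel function and let $\psi$ belong to the higher chaos. Then
$$f(A)1=\int f\,d\omega_0+u_f,\qquad f(A)\psi=\Big(\int f\,d\omega\Big)\psi+U_f\psi,$$
where $u_f$ and $U_f\psi$ are Gaussian, $U_f$ is linear, and
$$\|u_f\|^2=\mathrm{Var}_{\omega_0}(f),\qquad \|U_f\psi\|^2=\mathrm{Var}_\omega(f)\|\psi\|^2.$$
The variable $f(A)y$ is Gaussian, and the spectral measure of $y$ is $a\,\omega(da)$. The variables $1$, $\psi$ and $y$ lie in mutually orthogonal invariant subspaces of $A$.

*Proof.* By (4), $A$ preserves the span of each family. These spans are orthogonal, and all their basis elements other than seeds are Gaussian. It therefore suffices to find the spectral measures of $1$, of $y$, and of a normalized core $\psi$.

We have $\mathcal L^*\mathcal LY=\operatorname{off}(YBB^T+BB^TY)/N$. Each of the two terms acts on one tail of a coupling diagram. By (4), its action on a tail of length $a$ is
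$$[a]\mapsto\sqrt\gamma\,[a+2]+(\gamma+\mathbf 1_{a\ge1})[a]+\sqrt\gamma\,\mathbf 1_{a\ge2}[a-2].$$
On even lengths this is the Jacobi matrix of $\rho$. On odd lengths it is the Jacobi matrix of $\tilde\rho$.

For a core, $Y_\psi$ is the symmetrized diagram with tails of lengths $0$ and $1$, and $\|Y_\psi\|_N^2\to1$. Thus, for $m\ge0$,
$$\langle\psi,A^{m+1}\psi\rangle=\iint(x+x')^m\rho(dx)\tilde\rho(dx')=\frac{\mathbb E(x+x')^{m+1}}{2\gamma}.$$
The wedge has two tails of length $0$, and $\|Y_0\|_N^2\to1/(2\gamma)$. Thus
$$\langle y,A^my\rangle=\frac{\mathbb E(x+x')^{m+1}}{2\gamma}.$$
Finally, $\mathcal L^*1$ is $\simeq2\sqrt\gamma$ times the neuron–Boolean–neuron path, and its squared norm tends to $2$. On paths without a Gaussian vertex the two terms coincide, and each acts as the Jacobi matrix of $\tilde\rho$. Thus
$$\langle1,A^{m+1}1\rangle=2\int(2x)^m\tilde\rho(dx)=\frac{\mathbb E(2x)^{m+1}}\gamma.$$
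These moments identify the three compactly supported measures. ∎

We can now solve the optimality conditions of the limiting problem.

**Proposition 5.** Let $0<\gamma<\gamma_c$. Equation (2) has a unique solution $z_*$. Put $q_*=q(z_*)$.

(a) There is $\lambda\ge0$ in $\mathcal H$ with $y+A\lambda\ge0$ and $\langle\lambda,A\lambda\rangle=-\langle\lambda,y\rangle=q_*$.

(b) For every $\varepsilon>0$ there is $\kappa>0$ with the following property. At every load sufficiently close to $\gamma$, some $\lambda$ satisfies $y+A\lambda\ge\kappa$ and $\langle\lambda,A\lambda\rangle\le q_*+\varepsilon$.

*Proof.* Fix $z>0$ and abbreviate $\varphi=\varphi(t)$. For a standard Gaussian $g$, the means of $(g+t)_\pm$ are $m_+=\varphi+t(1-q)$ and $m_-=\varphi-tq$. Define
$$\psi(g)=(g+t)_+-m_+-(1-q)g=(g+t)_--m_-+qg.$$
This function is orthogonal to $1$ and $g$, and
$$\mathbb E\psi^2=q(1-q)-m_+m_-,\qquad \mathbb E\psi'^2=q(1-q),$$
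$$\varphi+\psi(g)=q(g+t)_++(1-q)(g+t)_-.\tag{6}$$

Take $f(a)=z/(a+z)$ and $R=f(A)$. Let $v$ and $v_0$ be the variances of $f$ under $\omega$ and $\omega_0$. Since $0<f\le1$ and $f$ is not almost surely $1$,
$$v<q(1-q),\qquad v_0<q_0(1-q_0).$$
Set $c=(1-q)m_-/(1-q_0)$, so that $c-\varphi=F(z)/(1-q_0)$. We seek $s>0$ and a Gaussian $g\in\mathcal H$ of unit norm with
$$(1-q)(g+t)_-=R\Big(c+\psi(g)-\frac qs\,y\Big).\tag{7}$$
By Proposition 4, the constant and higher-chaos parts of (7) agree automatically. The Gaussian part reads
$$g=T(g):=-\frac{c\,u_f+U_f\psi(g)-(q/s)Ry}{q(1-q)}.\tag{8}$$
The three terms in the numerator are orthogonal. Hence $T$ preserves the unit sphere of the first chaos provided that
$$\Delta:=q^2(1-q)^2-c^2v_0-v\,\mathbb E\psi^2>0,\qquad s=q\|Ry\|/\sqrt\Delta.$$
At a zero of $F$ we have $c=\varphi$, $(1-q_0)\varphi=(1-q)m_-$ and $q_0\varphi=qm_+$. Therefore $c^2v_0<q(1-q)m_+m_-$, which gives $\Delta>0$. By continuity, $\Delta>0$ also for nearby $(z,\gamma)$.

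Let $g,g'$ be unit Gaussians with correlation $r$. The Hermite expansion and the inequality $1-r^j\le j(1-r)$ give
$$\|\psi(g)-\psi(g')\|^2\le\mathbb E\psi'^2\,\|g-g'\|^2.\tag{9}$$
So $T$ has squared Lipschitz constant at most $v/(q(1-q))<1$, and (8) has a solution.

Define
$$\lambda=\frac{s(1-q)}{qz}(g+t)_-,\qquad \kappa=\frac{s(c-\varphi)}q.$$
Equation (7) says that $(A+z)\lambda=(s/q)(c+\psi(g))-y$. Using (6), and then Proposition 4, we obtain
$$y+A\lambda=\kappa+s(g+t)_+,\qquad \langle\lambda,y\rangle=-\langle y,(A+z)^{-1}y\rangle=-q.$$
Consequently $\langle\lambda,A\lambda\rangle=q+\kappa\,\mathbb E\lambda$. At a zero of $F$ we have $\kappa=0$, which gives (a).

If two zeros yield $(\lambda,q)$ and $(\lambda',q')$, then
$$0\le\langle\lambda',y+A\lambda\rangle\le-q'+\sqrt{qq'}.$$
By symmetry $q=q'$. Since $q$ is strictly decreasing in $z$, the zero is unique.

Proposition 2 now shows that $F>0$ on $(0,z_*)$. Taking $z$ slightly below $z_*$ proves (b), because all the scalar quantities above are continuous in $(z,\gamma)$. ∎

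Polynomial approximation of this solution leaves a few constraints violated. They can be repaired by keeping a small fraction of the neurons in reserve. Write $B_n$ for the first $n$ rows of $B$.

**Proposition 6.** Let $0<\gamma<\gamma_c$, $0<\kappa\le1$ and $\theta>0$. There are $\delta,L>0$ such that the following holds for every sufficiently small $\zeta>0$, with $N_0=N-\lfloor\zeta N\rfloor$.

Let $M\in\mathcal S_{N_0}$ be a function of $(B_{N_0},G)$. Suppose that w.h.p. every row of $(\kappa-B_{N_0}\circ(MB_{N_0}))_+$ has norm at most $\delta\zeta\sqrt N$. Then, with probability at least $1-\theta-o(1)$, $M$ extends to $\bar M\in\mathcal S_N$ with
$$B\circ(\bar MB)\ge\kappa/2,$$
and all new entries are at most $L/\sqrt N$ in absolute value.

The proof is in Appendix B. We arrive at the main result.

**Theorem 1.** Let $\alpha>0$ and $0<\gamma<\gamma_c$. Put $\alpha_c(\gamma)=1/(2q(z_*))$, where $z_*$ is the unique solution of (2). Then
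$$\mathcal C_N\longrightarrow\frac{\alpha}{\alpha_c(\gamma)}\quad\text{in probability}.$$
More precisely, for every $\varepsilon>0$ there are $\delta_0,\kappa_0>0$ such that w.h.p.:

(i) every $J\in\mathcal S_N$ with $\|J\|_F^2\le(\alpha/\alpha_c-\varepsilon)k$ leaves at least $\delta_0Nk$ stabilities negative;

(ii) some $J\in\mathcal S_N$ with $\|J\|_F^2\le(\alpha/\alpha_c+\varepsilon)k$ makes all stabilities at least $\kappa_0$.

*Proof.* Polynomials are dense in Gaussian $L^4$. Their squares are therefore dense in the nonnegative cone of $\mathcal H$.

(i) Approximate the multiplier of Proposition 5(a) by a polynomial $\lambda=\eta+P^2$ with $\eta>0$. W.h.p., $\lambda^N\ge0$ and the average of $(\lambda^N)^4$ is bounded.

Suppose that $J$ obeys the bound in (i) but has fewer than $\delta_0Nk$ negative stabilities. In the notation of (1), $\|\mathcal L(Y_0+Y)\|_N$ is bounded. Hölder's inequality on the negative entries, followed by (5), gives
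$$-C\delta_0^{1/4}\le\langle\lambda^N,\mathcal L(Y_0+Y)\rangle_N\le\langle\lambda,y\rangle+\langle\lambda,A\lambda\rangle^{1/2}\|Y\|_N+o(1),$$
uniformly in $J$. Make the approximation accurate, and then make $\delta_0$ small. This forces $\|Y\|_N^2\ge q_*-\varepsilon/(4\alpha)$. Since $\|J\|_F^2/k=(2p/N)\|Y\|_N^2$, we have a contradiction for large $N$.

(ii) Take $\kappa\le1$ from Proposition 5(b), with tolerance $\varepsilon/(8\alpha)$. Fix $\theta>0$, take $\delta,L$ from Proposition 6, and let $\zeta$ be small.

We work on the first $N_0$ neurons, whose Boolean load is $\gamma/(1-\zeta)$. Since $A$ is bounded, there is a polynomial $\lambda$ with $\langle\lambda,A\lambda\rangle\le q_*+\varepsilon/(4\alpha)$ for which $X=y+A\lambda$ has $\|(\kappa-X)_+\|$ as small as we wish. Choose a polynomial $P$ that makes $\|X-\kappa-P^2\|$ comparably small. Pointwise,
$$(\kappa-X)_+\le|X-\kappa-P^2|.\tag{10}$$
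By Proposition 3(a) and (5), the matrix $M=(Y_0+Y_\lambda)/\sqrt{N_0}$ satisfies the hypothesis of Proposition 6.

Define $J$ by $K+J=\sqrt{pN_0}\,\bar M/N$. All stabilities are at least $\kappa_0=\sqrt\alpha\,\kappa/3$. The first block contributes at most $(2\alpha q_*+\varepsilon/2+o(1))k$ to $\|J\|_F^2$. The remaining entries of $K$ and $\bar M$ contribute $O((1+L^2)\zeta N)$ w.h.p., which is below $\varepsilon k/4$ for small $\zeta$.

Thus (ii) has probability at least $1-\theta-o(1)$. The event in (ii) does not depend on $\theta$, which was arbitrary. ∎

**Corollary 1.** Let $0<\gamma<\gamma_c$. Within Hebb's budget, storage is possible w.h.p. if $0<\alpha<\alpha_c(\gamma)$, and impossible w.h.p. if $\alpha>\alpha_c(\gamma)$. In particular, w.h.p. some symmetric zero-diagonal coupling matrix has all $\lfloor\gamma N\rfloor$ Boolean patterns as strict local minima.

**Remark 1.** The two loads do not enter through their sum. By Proposition 2, the storage region contains the whole rectangle $0<\alpha\le1.277$, $0<\gamma\le1.631$. On the other hand, a sea with $\alpha\ge1.632$ defeats every rule within Hebb's budget, however small $\gamma>0$ is.

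**Remark 2.** As $\gamma\downarrow0$ we have $q\to1/(1+z)$ and $q_0\to2/(2+z)$ uniformly in $z$, so $\alpha_c\to\alpha_0$. This agrees with the replica value, about $1.28$, for the capacity of strongly diluted symmetric networks [10].

**Remark 3.** As $\gamma\uparrow\gamma_c$, Proposition 2 gives $\alpha_c\to\gamma_c$. The optimal $\|J\|_F^2$ then approaches $\alpha N$, the cost of erasing the sea. To close the diagram, Appendix C checks that for $\gamma>\gamma_c$ no budget suffices.

## IV. CONCLUSIONS

We have found the cost of writing $\gamma N$ random Boolean patterns into a symmetric network that already holds a Gaussian sea, for every $0<\gamma<\gamma_c$. With the synaptic budget of Hebb's rule, trained real weights keep every Boolean bit stable in a sea of more than one Gaussian pattern per neuron. The line $\alpha=\alpha_c(\gamma)$ is the limit: beyond it, every such rule leaves a positive fraction of the bits unstable.

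Our couplings have a positive margin, but we have not shown that the patterns are surrounded by extensive energy barriers. Whether retrieval at positive temperature can approach the same line remains open. So does the case in which the budget is placed on the RBM weights of Proposition 1 instead of the couplings.

## APPENDIX A: CALCULATING WITH DIAGRAMS

We prove Proposition 3. For prime diagrams we claim that
$$\mathbb E\prod_{a=1}^mZ_{\Gamma_a}(i,\ell_a)=\sum_{\text{pairings}}\ \prod_{\{a,b\}}\mathbf 1_{\ell_a=\ell_b}\,|\mathrm{Iso}(\Gamma_a,\Gamma_b)|+O(N^{-1/2}).\tag{A1}$$

Expand the product, and let $V$ be the total number of free vertices. The normalization has order $N^{-V/2}$. A term has nonzero mean only if every matrix entry occurs an even number of times. An entry occurs at most once in each factor, so every label other than $i,\ell_1,\dots,\ell_m$ must be used in at least two factors. Terms with fewer than $V/2$ such labels contribute $O(N^{-1/2})$.

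In the remaining terms, each such label is used exactly twice and no free vertex carries a root label. If two free vertices share a label, their incident labelled edges must coincide. The free vertices of each diagram form a connected graph, so the two labelled diagrams coincide entirely. Counting these terms gives (A1).

The same count holds for field diagrams with a factor $B_{i\ell_a}$ attached to each $Z_{\Gamma_a}$. These factors involve only root labels, and they cancel within each pair.

**(a)** By (A1), an entry of the evaluated polynomial has mean $\mathbb EP(g)+O(N^{-1/2})$, and two distinct entries of one row have covariance $O(N^{-1/2})$. The single diagonal entry of a coupling array is negligible. A row average is therefore within $O(N^{-1/4})$ of $\mathbb EP(g)$ in $L^2$. Hypercontractivity and a union bound over rows prove (a).

**(b)** Apart from the root edge, the sum defining a core is the sum for $\prod_aZ_{\Gamma_a}$, restricted so that different factors share no free label. Its mixed moments therefore obey (A1), with pairings inside the core omitted. This is the moment rule for Wick products [14].

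Every monomial of the Wick product has degree congruent to $m$ modulo two, which accounts for the convention on the root edge. Hence the difference in (b) has second moment $O(N^{-1/2})$.

**(c)** Consider $N^{-1/2}\sum_jZ_\Gamma(i,j)B_{j\nu}$, where $\Gamma$ has $V$ free vertices. The labellings that do not use $\nu$ give exactly $Z_{\Gamma^+}$.

In the other labellings, $\nu$ labels a free Boolean vertex $u$. Make $u$ the second root, make the old root free, and toggle the edge between them, using $B_{j\nu}^2=1$. There are still $V$ free vertices, but the normalization has order $N^{-(V+1)/2}$.

If no free vertex is isolated, the sum consists of $O(N^V)$ orthonormal monomials, each repeated a bounded number of times. It contributes $O(N^{-1/2})$ in $L^2$.

The only free vertex that can become isolated is the old root, and this happens exactly when it was a leaf attached to $u$. Summing over its label then gives $Z_{\Gamma^-}$ with coefficient
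$$N^{-1/2}k^{-1/2}(N-O(1))=\gamma^{-1/2}+O(1/N).$$

The second rule follows in the same way. Its coefficients are $(k/N)^{1/2}$ and $(k-O(1))/N$. The new root cannot coincide with the first root because the diagonal is removed. ∎

## APPENDIX B: REMOVING THE LAST ERRORS

We prove Proposition 6. Each reserved neuron receives couplings made of two parts. One stabilizes its own bits, and the other pushes the older neurons towards stability.

In this appendix $C$ depends only on $\gamma$. The vector $x\in\{\pm1\}^k$ is a fresh uniform row, and $\mathbb E_x$ averages over it.

Put $\tau(r)=C\sqrt{r\ln(e/r)}$. For each fixed $r\in(0,1)$, w.h.p. the following hold for all $N/2\le n\le N$:

- **(S1)** $\|B_n\|\le C\sqrt N$.
- **(S2)** Every submatrix of $B_n$ with at most $rN$ rows and at most $rN$ columns has norm at most $\tau(r)\sqrt N$.
- **(S3)** Every principal submatrix of $B_n^TB_n-nI$ of order at most $rN+1$ has norm at most $\tau(r)N$.

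These are the usual norm and restricted isometry bounds for sign matrices [22], with a union bound over index sets. We need finitely many values of $r$, and we stop the construction if one of the bounds fails.

The first lemma is a Kashin representation; compare [21].

**Lemma 1.** Under (S1)–(S3), for every $d\in\mathbb R^k$ there is $w\in\mathbb R^n$ with
$$|w|_\infty\le C_0|d|/N,\qquad |B_n^Tw-d|_\infty\le C_0|d|/\sqrt N,$$
where $C_0$ depends only on $\gamma$.

*Proof.* By comparing support functions, it suffices to show that for all $a\in\mathbb R^k$,
$$|a|\le C_0\big(|B_na|_1/N+|a|_1/\sqrt N\big).$$
Fix $r$ with $\tau(r)\le1/8$. Deleting the $\lfloor rN\rfloor$ largest entries of any vector leaves Euclidean norm at most its $\ell^1$ norm divided by $\sqrt{rN}$.

Write $a=a'+a''$, where $a'$ holds these largest entries. Then $|a''|\le C|a|_1/\sqrt N$. By (S3), $|B_na'|^2\ge3N|a'|^2/8$. By (S2), the $\lfloor rN\rfloor$ largest entries of $B_na'$ account for at most $N|a'|^2/64$ of this. Hence $|a'|\le C|B_na'|_1/N$. Finally, $|B_na''|_1\le CN|a''|$ by (S1). ∎

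Fix $\gamma_1\in(\gamma,\min(2\gamma,\gamma_c))$ and put $N_1=\lfloor k/\gamma_1\rfloor$. For small $\zeta$ and large $N$ we have $N/2\le N_1\le N_0$.

**Lemma 2.** For every $\theta>0$ there is $L\ge1$ such that, with probability at least $1-\theta-o(1)$, some map $b:\{\pm1\}^k\to\mathbb R^{N_1}$ determined by $B_{N_1}$ satisfies:

1. $|b(x)|_\infty\le(L+1)/\sqrt N$ for all $x$;
2. $x\circ B_{N_1}^Tb(x)\ge3$ for all but a fraction $N^{-2}$ of the $x$;
3. the vector $(|N\mathbb E_x[b_i(x)x]|-L)_+$ has norm at most $\theta\sqrt N$ for every $i$.

*Proof.* Fix a small $\eta>0$. Apply Proposition 5(b) at load $\gamma_1$, rescale, and approximate by a polynomial. This gives a symmetric combination $Y$ of coupling diagrams whose limiting stability $X\in\mathcal H$ obeys $\|(4-X)_+\|<\eta$.

Discard the diagrams that contain Gaussian vertices. This replaces $X$ by its conditional expectation given the $g_\Gamma$ without such vertices, so the bound persists.

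Evaluate $Y/\sqrt{N_1+1}$ on the rows $B_{N_1}$ together with the extra row $x$, and let $b^0(x)$ be the couplings of the extra neuron. By (10) and Proposition 3(a), there is $L_0=L_0(\eta)$ such that, with overwhelming probability,
$$|(4-x\circ B_{N_1}^Tb^0)_+|\le C\eta\sqrt N,\qquad N\sum_i(b_i^0)^4\le L_0.\tag{B1}$$
Hence, w.h.p. over $B_{N_1}$, (B1) holds for all but a fraction $N^{-2}$ of the $x$.

Only diagrams in which the extra neuron is a leaf contribute to $\mathbb E_x[b_i^0x_\nu]$. Thus $N\mathbb E_x[b_i^0x_\nu]$ is a combination, with bounded coefficients, of the variables $Z_{\Gamma^-}(i,\nu)$. After enlarging $L_0$, hypercontractivity gives $\mathbb EW_i\le L_0$, where
$$W_i=N^2\mathbb E_x(b_i^0)^4+\frac1N\sum_\nu\big(N\mathbb E_x[b_i^0x_\nu]\big)^4.$$
With probability at least $1-\theta$, at most $L_0N/(\theta L)$ sites have $W_i>L$.

Set $b_i^1=b_i^0$ if $W_i\le L$ and $|b_i^0|\le L/\sqrt N$, and $b_i^1=0$ otherwise. Under (B1), for large $L$,
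$$|b^1-b^0|^2\le L_0/L^2+L_0/\sqrt{\theta L}\le\eta^2.$$
At a site with $W_i\le L$,
$$N^2\mathbb E_x(b_i^1-b_i^0)^2\le N/L,\qquad \sum_\nu\big(|N\mathbb E_x[b_i^0x_\nu]|-L\big)_+^2\le N/L.$$
By Bessel's inequality, $b^1$ satisfies property 3 with bound $2\sqrt{N/L}$.

When (B1) holds, add to $b^1$ the vector of Lemma 1 for $d=x\circ(4-x\circ B_{N_1}^Tb^1)_+$. Otherwise add nothing. Call the result $b$. The added entries are at most $C\eta/\sqrt N$. Under (B1), the stabilities become at least $4-C\eta$. The norm in property 3 grows by at most $C\eta\sqrt N$. Choosing $\eta$ small and then $L$ large completes the proof. ∎

**Lemma 3.** Let $\delta>0$ be sufficiently small and assume (S1)–(S3). Let $D\ge0$ be an $n\times k$ matrix whose rows have norm at most $3\delta/\sqrt N$. There is a map $u:\{\pm1\}^k\to\mathbb R^n$ such that, for all $x$ and $i$,
$$|u(x)|_\infty\le2/\sqrt N,\qquad x\circ B_n^Tu(x)\ge-2,$$
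$$\big|\big(D_{i\cdot}-B_{i\cdot}\circ\mathbb E_x[u_i(x)x]\big)_+\big|\le C\delta^{9/8}/\sqrt N.$$

*Proof.* Put $r=\delta^{1/3}$, $\ell_\nu=|D_{\cdot\nu}|/\sqrt{rN}$ and $D'_{i\nu}=(D_{i\nu}-\ell_\nu)_+$. Each column of $D'$ has at most $rN$ nonzero entries. Define $\Lambda_{i\nu}=B_{i\nu}(\ell_\nu+D'_{i\nu})$. Then $B_n\circ\Lambda\ge D$, and
$$\|D'\|_F\le3\delta,\qquad |\ell|\le3\delta^{5/6}/\sqrt N,\qquad |\Lambda_{i\cdot}|\le6\delta^{5/6}/\sqrt N.$$

The ideal choice is $a(x)=\Lambda x$, since $\mathbb E_x[a_ix]=\Lambda_{i\cdot}$. Its effect on the new neuron is
$$x\circ B_n^Ta=n\ell+x\circ Qx,\qquad Q=(B_n^TB_n-nI)\operatorname{diag}(\ell)+B_n^T(B_n\circ D').$$
The term $n\ell$ is nonnegative. By (S1), $\|Q\|_F^2\le C\delta^{5/3}N$. Hence the set $E$ of rows of $Q$ with squared norm above $\delta$ has size at most $C\delta^{2/3}N\le rN$. Applying (S3) and (S2) column by column gives
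$$\|Q_{E\cdot}\|_F\le\tau(C\delta^{2/3})N|\ell|+\tau(r)\sqrt N\|D'\|_F\le C\delta^{9/8}\sqrt N.$$
For $\nu\notin E$,
$$\mathbb E_x(|(Qx)_\nu|-1)_+^2\le\mathbb E_x(Qx)_\nu^4\le3\delta|Q_{\nu\cdot}|^2.$$

Truncate by setting $\bar a_i=a_i\mathbf 1_{|a_i|\le N^{-1/2}}$. Then
$$\mathbb E_x(a_i-\bar a_i)^2\le3N|\Lambda_{i\cdot}|^4\le C\delta^{10/3}/N.$$
These bounds and (S1) show that $d(x)=(-1-x\circ B_n^T\bar a)_+$ satisfies $\mathbb E_x|d|^2\le C\delta^{9/4}N$.

If $C_0|d|\le\sqrt N$, let $u$ be $\bar a$ plus the vector of Lemma 1 for $x\circ d$. Otherwise let $u=0$. The first two claims follow.

The second case has probability at most $C\delta^{9/4}$. Using Cauchy–Schwarz on that event,
$$\mathbb E_x(u_i-a_i)^2\le\frac CN\big(\delta^{10/3}+\delta^{9/4}+\delta^{5/3+9/8}\big)\le\frac{C\delta^{9/4}}N.$$
Bessel's inequality gives the last claim. ∎

*Proof of Proposition 6.* Choose $\delta$ so that the constant of Lemma 3 obeys $C\delta^{9/8}\le\delta/3$. We may assume $\theta\le\delta/3$. Take $b$ and $L$ from Lemma 2, and pad $b$ with zeros.

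We add the reserved neurons in batches. Suppose that $m$ neurons remain and the current matrix $M$ has size $n=N-m$. We maintain a level $\kappa'\le\kappa$ for which $D=(\kappa'-B_n\circ(MB_n))_+$ satisfies
$$|D_{i\cdot}|\le\delta(m+1)/\sqrt N\quad\text{for all }i\le n.\tag{B2}$$
This holds initially with $\kappa'=\kappa$.

If $m\ge1$, set $h=\lceil m/2\rceil$. Since $m+1\le3h$, Lemma 3 applies to $D/h$. Put $w=b+u$.

Reveal the next $h$ rows $x^1,\dots,x^h$. Couple the $j$th new neuron to the old ones by $w(x^j)$, and put no couplings inside the batch. Except with probability $hN^{-2}$, every new neuron has all its stabilities at least $1$.

The fields at an old neuron $i$ change by
$$\sum_{j=1}^hw_i(x^j)x^j=h\,\mathbb E_x[u_ix]+h\,\mathbb E_x[b_ix]+f_i.$$
Given the past, $f_i$ is a sum of independent centred vectors. Since $|w_i|\le(L+3)/\sqrt N$, symmetrization and the contraction principle [23] give, for $s\ge2$,
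$$\big\||f_i|_8\big\|_{L^s}\le\frac{2(L+3)}{\sqrt N}\Big\|\Big|\sum_jx^j\Big|_8\Big\|_{L^s}\le CL\sqrt{h/N}\,\big(k^{1/8}+\sqrt s\big).$$
The last step uses convex concentration [22]. The function $|\sum_jx^j|_8$ is convex and $\sqrt h$-Lipschitz in the independent signs, and its mean is at most $2\sqrt h\,k^{1/8}$.

Take $s=3\ln N$. Except with probability $N^{-2}$, every $i$ satisfies $|f_i|_8^8\le CL^8(h/N)^4N$. Therefore
$$\big|\big(|f_i|-(h/N)^{1/4}\big)_+\big|\le CL^4(h/N)^{1/4}\frac h{\sqrt N}\le\frac{\delta h}{3\sqrt N},$$
provided that $\zeta$ is small.

Now lower $\kappa'$ by $Lh/N+(h/N)^{1/4}$. The new deficit of row $i$ is bounded by three terms, controlled by Lemma 3, property 3 of Lemma 2, and the last display. Each has norm at most $\delta h/(3\sqrt N)$. Since $h\le(m-h)+1$, (B2) is restored.

The number of remaining neurons at least halves at each step. There are thus $O(\ln N)$ steps, and their total failure probability is $o(1)$. The total decrease of the level is at most $L\zeta+C\zeta^{1/4}$, which is below $\kappa/4$ for small $\zeta$.

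When $m=0$, (B2) shows that every stability is at least $3\kappa/4-\delta/\sqrt N\ge\kappa/2$. The proposition follows with $L+3$ in place of $L$. ∎

## APPENDIX C: LOADS BEYOND $\gamma_c$

**Proposition 7.** If $\gamma>\gamma_c$, then w.h.p. no nonzero $Y\in\mathcal S_N$ satisfies $\mathcal LY\ge0$.

*Proof.* We use the proof of Proposition 5 at $z=0$. Take $f=\mathbf 1_{\{0\}}$, so that $R$ projects onto $\ker A$. Then
$$q=\frac1{2\gamma},\qquad q_0=2q,\qquad v=q(1-q),\qquad v_0=2q(1-2q).$$
Drop the term in $y$ from (8), and choose $c>0$ with $c^2v_0=q(1-q)m_+m_-$. The map $T$ again preserves the unit sphere.

The distance $\|Tg-Tg'\|$ is a continuous function of $\|g-g'\|$. It is strictly smaller unless $g=g'$, because $\psi$ has only Hermite degrees at least two and (9) is then strict. Iteration therefore produces unit Gaussians $g$ with $\|Tg-g\|$ arbitrarily small. Moreover,
$$\frac{R(c+\psi(g))}{1-q}=(g+t)_-+\kappa_1+q(g-Tg),\qquad \kappa_1=\frac{c(1-2q)}{1-q}-m_-.$$
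The inequality $\kappa_1>0$ is equivalent to $(1-2q)m_+>2(1-q)m_-$. This reduces to $t\Phi(t)>\varphi(t)$, which holds for $\gamma>\gamma_c$.

The left side lies in $\ker A$. Hence there are polynomials $\lambda=\kappa_1+P^2$ with $\langle\lambda,A\lambda\rangle$ arbitrarily small. By Proposition 3, for any $\eta>0$ we may arrange that w.h.p. $\lambda^N\ge\kappa_1/2$ and every row of $\mathcal L^*\lambda^N$ has norm at most $\eta\sqrt N$.

For $\gamma>1$ there is $c_1>0$ such that w.h.p. $|B^Ta|_1\ge c_1N|a|$ for all $a\in\mathbb R^N$ [24]. If $\mathcal LY\ge0$, then
$$\frac{\kappa_1c_1}2\sqrt N\sum_i|Y_{i\cdot}|\le\sum_{i,\nu}\lambda^N_{i\nu}(\mathcal LY)_{i\nu}=\sum_{i<j}(\mathcal L^*\lambda^N)_{ij}Y_{ij}\le\frac\eta2\sqrt N\sum_i|Y_{i\cdot}|.$$
Taking $\eta<\kappa_1c_1$ forces $Y=0$. ∎
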